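# Unbiased Covariance of Correlated Volumes Under Multi-Class ROC Surfaces: A Linearithmic Algorithm for Aligned Class Orders and Conditional Lower Bounds for All Others

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** To compare two markers measured on the same subjects, one needs the covariance of their volumes under the ROC surface (VUS). We classify the cost of evaluating its minimum-variance unbiased estimator exactly, for $N$ subjects in $k$ classes. The cost is governed by the orders in which the two markers rank the classes. Suppose these orders agree up to reversal and exchanges of the first two or the last two classes. Then dynamic programming needs $\mathcal O(k^2N\log N)$ arithmetic operations for continuous markers. This covers every order when $k\le3$, and eight orders when $k\ge4$. Every other order is at least as hard as counting triangles and four-cycles in sparse graphs. Under the exponential time hypothesis, we determine the best exponent of $N$ for each individual order, up to a factor polylogarithmic in that exponent. When the order is part of the input, the estimator is #P-hard to compute and its sign is NP-hard to determine.

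**INDEX TERMS** Receiver operating characteristic (ROC), volume under the ROC surface (VUS), paired markers, dynamic programming, computational complexity.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $k,\ n_i,\ N$ | Number of classes, size of Class $i$, total sample size |
| $c(p),\ x_p,\ y_p$ | Class and marker values of subject $p$ |
| $\tau$ | Class order of the second marker |
| $\hat\theta_x,\ \hat\theta_y$ | Sample volumes of the two markers |
| $\hat\sigma_{xy}$ | Unbiased estimator of their covariance |
| $D$ | Number of disjoint pairs of chains |
| $\gamma(\tau)$ | Best exponent of $N$ for computing $\hat\sigma_{xy}$ |
| $w(\tau)$ | Treewidth of the ladder of $\tau$ |
| $\mathcal I(\cdot)$ | Indicator function |

## I. INTRODUCTION

The VUS extends the area under the ROC curve to three or more classes. It is the probability that a marker correctly sorts a tuple made of one subject from each class [2]. A central use of this index is to decide which of two markers is better. Both are usually measured on the same subjects, so the decision requires the covariance of two sample volumes [3]–[5]. The markers need not rank the classes in the same way, and screening software selects a class order for each marker separately [8].

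For two classes, Sun and Xu [6] compute DeLong's covariance estimator, which is biased in general, in linearithmic time. For more classes, the formulas in [3] and [4] involve deeply nested sums. Waegeman *et al.* [7] gave dynamic programs for variance and covariance, at a cost of $\mathcal O(2^kN^2)$ already for the variance. Liu *et al.* [1] obtained an unbiased variance in time $\mathcal O(N\log N+\lambda(k)N)$, with $\lambda(k)$ exponential in $k$. Their method scans a single sorted list and thus concerns one marker. The recent work [9] treats variance estimation for a different multi-class index.

This paper asks when a *comparison* of two markers can be both fast and exactly unbiased. We call two class orders *aligned* if they agree up to reversal and exchanges of the first two or the last two classes. The results are as follows.

1. For aligned orders and continuous markers, the unbiased covariance takes $\mathcal O(k^2N\log N)$ arithmetic operations (Theorem 3).
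2. For every other order, a nearly linear algorithm would count the triangles of any graph in time nearly linear in its number of edges (Theorem 4).
3. For each order, the best exponent of $N$ is at most $w+1$, where $w$ is the treewidth of an explicit graph. Under the exponential time hypothesis (ETH), it is at least a constant times $w/\operatorname{polylog}w$ (Theorem 5).
4. If the order is part of the input, the estimator is #P-hard and its sign is NP-hard, even with two subjects per class (Theorem 6).

The closest work on complexity concerns the counting of permutation patterns. Eight patterns of length four can be counted in nearly linear time, and the other sixteen are equivalent to counting four-cycles [10], [11]. Our division of the orders agrees with that one at $k=4$, and our four-cycle reduction follows the idea of [11]. Treewidth upper bounds for patterns appear in [12] and [13]. Lower bounds under ETH are known for specially constructed patterns [13] and for certain classes of patterns [14]. The lower bound in Theorem 5 holds for every single order.

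Sections II and III define the volumes and the estimator. Section IV develops the algorithm, and Section V proves the lower bounds. Section VI gives a numerical example. Section VII discusses ties and the scope of the results, and Section VIII concludes.

## II. VOLUMES UNDER THE SURFACES OF PAIRED MARKERS

Let $k\ge2$, and let Class $i$ contain $n_i\ge2$ subjects. The pairs $(x_p,y_p)$ are independent, and identically distributed within each class. The two values of one subject may be arbitrarily dependent. Until Section VII the marginal distributions are continuous, so neither marker has ties.

Number the classes so that the first marker is meant to increase along $(1,\dots,k)$. The second is meant to increase along a fixed permutation $\tau=(\tau_1,\dots,\tau_k)$.

A *tuple* $A=(A_1,\dots,A_k)$ consists of one subject $A_i$ from each class. It is an *$x$-chain* if $x_{A_1}<\dots<x_{A_k}$, and a *$y$-chain* if $y_{A_{\tau_1}}<\dots<y_{A_{\tau_k}}$. The population volumes $\theta_x,\theta_y$ are the probabilities of these two events. If $S_x,S_y$ are the numbers of chains, the sample volumes are

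$$
\hat\theta_x=\frac{S_x}{n_1\cdots n_k},\qquad \hat\theta_y=\frac{S_y}{n_1\cdots n_k}. \tag{1}
$$

Both are unbiased, and both take $\mathcal O(N\log N)$ operations [7].

*Definition 1:* The order $\tau$ is *aligned* if $\tau$ or its reversal arises from $(1,\dots,k)$ by exchanging the first two entries, the last two entries, neither, or (for $k\ge4$) both.

Every order is aligned when $k\le3$. Exactly eight are aligned when $k\ge4$.

## III. UNBIASED ESTIMATOR OF THE COVARIANCE: SLOW VERSION

Let $D$ count the pairs of an $x$-chain and a $y$-chain that have no subject in common:

$$
D\triangleq\sum_{A\ x\text{-chain}}\ \sum_{B\ y\text{-chain}}\ \prod_{i=1}^k\mathcal I(A_i\ne B_i). \tag{2}
$$

**Theorem 1:** For every $\tau$, an unbiased estimator of $\operatorname{Cov}(\hat\theta_x,\hat\theta_y)$ is

$$
\hat\sigma_{xy}\triangleq\hat\theta_x\hat\theta_y-\frac{D}{\prod_{i}n_i(n_i-1)}. \tag{3}
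$$

*Proof:* There are $\prod_i n_i(n_i-1)$ ordered pairs of disjoint tuples. Disjoint tuples are independent, so each pair contributes $\theta_x\theta_y$ to $\mathbb E(D)$. Hence $\mathbb E(\hat\sigma_{xy})=\mathbb E(\hat\theta_x\hat\theta_y)-\theta_x\theta_y$. □

*Remark 1:* This construction is standard for U-statistics [16]. Consider the model containing all bivariate densities. By completeness of the unordered samples [15], (3) has minimum variance among unbiased estimators. Up to null sets, it is also the only unbiased estimator that ignores how the subjects are numbered within classes. For identical markers and orders, it is the variance estimator of [1].

By (3), computing $\hat\sigma_{xy}$ and computing $D$ are equivalent up to $\mathcal O(N\log N)$ operations.

## IV. EFFICIENT ALGORITHM

In this section $\tau$ is aligned. Replacing $y$ by $-y$ reverses $\tau$, so we may assume that only the exchanges occur.

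### A. FACTORIZATION OF CHAIN COUNTS

Add an origin $o$ of Class $0$ with $x_o=y_o=-\infty$, and a terminal $*$ of Class $k+1$ with $x_*=y_*=+\infty$. They come first and last in both class orders.

If $x_q<x_p$ and $c(q)<c(p)$, let $G(q,p)$ count the ways to choose one subject from each class strictly between $c(q)$ and $c(p)$ so that $x$ increases from $q$ to $p$. Otherwise put $G(q,p)=0$. Define $G'$ in the same way from $y$ and $\tau$.

**Lemma 1:** After sorting, $\mathcal O(kN)$ operations produce integer row vectors $u_q,u'_q$ and column vectors $v_p,v'_p$, all of dimension $k+1$, such that

$$
G(q,p)=\mathcal I(x_q<x_p)\,u_qv_p,\qquad G'(q,p)=\mathcal I(y_q<y_p)\,u'_qv'_p. \tag{4}
$$

*Proof:* We use Parikh matrices [17]. Let $e_0,\dots,e_k$ be the unit columns, and put $E_i=e_{i-1}e_i^{\mathsf T}$. Let $P_p^-$ be the product of $\mathbf I+E_{c(r)}$ over the subjects $r$ with $x_r<x_p$, in increasing order of $x$. Let $P_p^+=P_p^-(\mathbf I+E_{c(p)})$, with $P_o^+=\mathbf I$. Set

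$$
u_q=e_{c(q)}^{\mathsf T}(P_q^+)^{-1},\qquad v_p=P_p^-e_{c(p)-1}.
$$

If $x_q<x_p$, then $u_qv_p$ is the entry $(c(q),c(p)-1)$ of the product over the subjects strictly between $q$ and $p$. Expanding this product shows that the entry is $G(q,p)$.

Since $E_i^2=0$, we have $(\mathbf I+E_i)^{-1}=\mathbf I-E_i$. Each subject therefore changes the running product by one column addition, and its inverse by one row subtraction. This costs $\mathcal O(k)$. For $y$, replace each class by its position in $\tau$. □

### B. UNBIASED ESTIMATOR OF THE COVARIANCE: FAST VERSION

Call a pair of subjects $(a,b)$ *inverted* if $x_a<x_b$ and $y_b<y_a$. Define two sets of such pairs.

- If the first two classes are exchanged, $\mathcal H$ consists of the inverted pairs with $c(a)=1$ and $c(b)=2$. Otherwise $\mathcal H$ is empty.
- If the last two classes are exchanged, $\mathcal T$ consists of the inverted pairs with $c(a)=k-1$ and $c(b)=k$. Otherwise $\mathcal T$ is empty.

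For $k=2$ we use reversal alone, so both sets are empty.

Put $Z(o)=1$. In increasing order of $x$, define

$$
\Phi(X,Y)\triangleq\sum_{q:\ x_q<X,\ y_q<Y}Z(q)\,u_q^{\mathsf T}u'_q+\sum_{(a,b)\in\mathcal H:\ x_b<X,\ y_a<Y}u_b^{\mathsf T}u'_a, \tag{5}
$$

$$
Z(p)\triangleq-v_p^{\mathsf T}\,\Phi(x_p,y_p)\,v'_p. \tag{6}
$$

The first sum in (5) includes the origin.

**Theorem 2:** For aligned $\tau$, normalized as above,

$$
D=v_*^{\mathsf T}\Phi(\infty,\infty)v'_*+\sum_{(a,b)\in\mathcal T}v_a^{\mathsf T}\Phi(x_a,y_b)v'_b. \tag{7}
$$

*Proof:* In (2), substitute

$$
\mathcal I(A_i\ne B_i)=1-\sum_{p:\ c(p)=i}\mathcal I(A_i=p)\,\mathcal I(B_i=p) \tag{8}
$$

and expand. Each term corresponds to a set of $m$ *marked* subjects from distinct classes. Its value is $(-1)^m$, times the number of $x$-chains through the marks, times the number of $y$-chains through the marks.

The first count is the product of $G$ along the sequence formed by $o$, the marks in class order, and $*$. The second is the corresponding product of $G'$, with the marks in the order $\tau$. The two sequences coincide unless both classes of an exchanged pair are marked. There are two such cases.

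- *Classes $1$ and $2$ are exchanged and marked by $a,b$.* The term vanishes unless $(a,b)\in\mathcal H$. In that case the factors before and within the pair equal one. The product of $G$ continues from $b$, and that of $G'$ continues from $a$.
- *Classes $k-1$ and $k$ are exchanged and marked by $a,b$.* The term vanishes unless $(a,b)\in\mathcal T$. In that case the product of $G$ arrives at $a$, that of $G'$ arrives at $b$, and the remaining factors equal one.

Thus each term is the weight of a path from $o$ to $*$. The path may begin with a pair from $\mathcal H$, then visits single marks, and may finish with a pair from $\mathcal T$. Each single mark has sign $-1$ and each pair has sign $+1$. Conversely, a path of nonzero weight advances in both class orders, so it comes from exactly one marked set.

By (4), equation (6) sums over all possible predecessors of the single mark $p$. Induction on $x_p$ shows that $Z(p)$ is the total weight of the partial paths ending at this mark. The first term of (7) then collects the complete paths without a final pair. The second collects those with one. □

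### C. EFFICIENT COMPUTATION BASED ON DYNAMIC PROGRAMMING

We sweep along $x$ while maintaining balanced trees along $y$, as is usual for dominance sums [18]. Suppose each point $p$ carries matrices $W_1(p),\dots,W_m(p)$. For a set $J$ of points and $1\le r\le s\le m$, put

$$
T_{rs}(J)\triangleq\sum_{\substack{p_r,\dots,p_s\in J\\ y_{p_r}<\dots<y_{p_s}}}W_r(p_r)\cdots W_s(p_s).
$$

Write $T_{rs}(Y)$ when $J=\{p:y_p<Y\}$.

**Lemma 2:** Let the shapes of the matrices be either (column, row, column) or (square, column), in dimension $k+1$. After $\mathcal O(k^2N)$ initial operations, each of the following takes $\mathcal O(k^2\log N)$ operations: changing the matrices of one point, and finding all $T_{rs}(Y)$ for one $Y$.

*Proof:* If $J$ lies entirely below $J'$ in the $y$-order, then

$$
T_{rs}(J\cup J')=T_{rs}(J)+T_{rs}(J')+\sum_{r\le t<s}T_{rt}(J)\,T_{t+1,s}(J'). \tag{9}
$$

With the stated shapes, (9) never multiplies two square matrices of dimension $k+1$, so it costs $\mathcal O(k^2)$. Store the $T_{rs}$ at every node of a balanced binary tree whose leaves are the points in $y$-order. An update affects $\mathcal O(\log N)$ nodes. An initial segment of the leaves is a union of $\mathcal O(\log N)$ nodes. □

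**Theorem 3:** For every $k\ge2$, every aligned $\tau$, and data without ties, $\hat\sigma_{xy}$ can be computed exactly with $\mathcal O(k^2N\log N)$ comparisons and arithmetic operations. The integers involved have $\mathcal O(k\log N)$ bits.

*Proof:* Visit the subjects in increasing order of $x$. At sweep position $X$, call a point *past* if its $x$-value is below $X$, and *future* if it is above $X$.

If the first two classes are exchanged and $c(a)=1$, put

$$
\bar u_a\triangleq\sum_{b:\ c(b)=2,\ x_b<x_a,\ y_b<y_a}u_b.
$$

In all other cases put $\bar u_a=0$. Maintain two trees as in Lemma 2, with all unspecified matrices equal to zero.

*Tree 1* has three matrices per point:

- $W_1(q)=u_q^{\mathsf T}$ for past $q$ of Class $2$;
- $W_2(q)=u'_q$ for past $q$ of Class $1$;
- $W_3(q)=v'_q$ for future $q$ of Class $k$.

This tree is identically zero if the first two classes are not exchanged.

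*Tree 2* has two matrices per point:

- $W_1(q)=(Z(q)u_q-\bar u_q)^{\mathsf T}u'_q$ for every past $q$, including $o$;
- $W_2(q)=v'_q$ for future $q$ of Class $k$.

When Tree 1 is in use, $T^{(1)}_{12}(Y)$ sums $u_b^{\mathsf T}u'_a$ over all past $a,b$ of Classes $1,2$ with $y_b<y_a<Y$. The terms $\bar u_a$ in Tree 2 remove exactly the pairs with $x_b<x_a$. The remaining pairs are those in (5). In every case, therefore,

$$
\Phi(X,Y)=T^{(1)}_{12}(Y)+T^{(2)}_{11}(Y). \tag{10}
$$

On reaching a subject $p$, we obtain $Z(p)$ from (6) and (10). If $c(p)=1$, we also read $\bar u_p^{\mathsf T}=T^{(1)}_{11}(y_p)$.

Suppose the last two classes are exchanged and the sweep reaches $a$ of Class $k-1$. Its partners in $\mathcal T$ are the future subjects of Class $k$ below $y_a$. Hence

$$
\sum_{b:\ (a,b)\in\mathcal T}\Phi(x_a,y_b)v'_b=T^{(1)}_{13}(y_a)+T^{(2)}_{12}(y_a). \tag{11}
$$

Multiplying by $v_a^{\mathsf T}$ and accumulating gives the second term of (7). One last use of (10) gives the first.

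Each subject causes a bounded number of queries and updates, which proves the operation count. The entries of the Parikh matrices and their inverses are, up to sign, subsequence counts bounded by $N^k$. Also $|Z(p)|\le2^kN^{2k}$. Every stored integer therefore has $\mathcal O(k\log N)$ bits. □

*Remark 2:* A variance is the special case of identical markers, so Theorem 3 removes the exponential dependence on $k$ found in [1] and [7]. For three classes, any two continuous markers can be compared in $\mathcal O(N\log N)$ time.

## V. LOWER BOUNDS

For fixed $k$ and $\tau$, let $\gamma(\tau)$ be the infimum of the numbers $\gamma\ge1$ such that $\hat\sigma_{xy}$ can be computed exactly in worst-case time $\mathcal O(N^\gamma)$. The data are given by their ranks, and the machine is a word RAM. Theorem 3 gives $\gamma(\tau)=1$ for aligned orders.

### A. WHAT THE COVARIANCE CAN COUNT

A *nested system* for $\tau$ consists of the following.

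- A family $\mathcal F$ of intervals of the list $(1,\dots,k)$, and a family $\mathcal F'$ of intervals of the list $\tau$. Two members of the same family are disjoint or nested.
- One variable with values in $\{1,\dots,M\}$ for each member of each family.
- A set $S$ of classes and, for each $i\in S$, a table $R_i$. Its distinct rows are the permitted joint values of the variables whose intervals contain $i$.

A *solution* is an assignment to all variables that every table permits. Let $d_i$ and $d'_i$ count the members of $\mathcal F$ and $\mathcal F'$ containing $i$. The *size* of the system is

$$
\Lambda\triangleq k+\sum_{i\in S}|R_i|+\sum_{i\notin S}\big(M^{d_i}+M^{d'_i}\big).
$$

**Lemma 3:** Fix $\tau$. The solutions of a nested system can be counted from at most $8^k$ values of $\hat\sigma_{xy}$. Each value is for a data set without ties, with order $\tau$ and $\mathcal O(\Lambda)$ subjects. The additional time is $\mathcal O(\Lambda\log\Lambda)$.

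*Proof:* The construction has three steps.

*Step 1: Items.* For $i\in S$, each row of $R_i$ supplies one $x$-item and one $y$-item of Class $i$. For $i\notin S$, the $x$-items are all assignments to the $\mathcal F$-variables containing $i$, and the $y$-items are all assignments to the $\mathcal F'$-variables containing $i$.

The *key* of an $x$-item lists its $\mathcal F$-values from the largest interval to the smallest. Because the intervals are nested, the variables common to Classes $i$ and $i+1$ form an initial part of the keys of both classes.

*Step 2: Equalities from inequalities.* Sort the $x$-items of each class lexicographically by key. Fix $\varepsilon\in\{0,1\}^{k-1}$. Merge the lists of Classes $i$ and $i+1$ according to the common part of their keys. When these parts are equal, put Class $i$ first if $\varepsilon_i=0$, and Class $i+1$ first if $\varepsilon_i=1$.

Each merge respects the order within both classes. Inserting the classes one after another therefore gives a linear order of all $x$-items that induces every merge. Use its ranks as $x$-values.

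Let $h_\varepsilon(A)$ indicate that the choice $A$ of one $x$-item per class is increasing. It is a product of $k-1$ comparisons of common parts. The $i$th comparison is weak if $\varepsilon_i=0$ and strict if $\varepsilon_i=1$. Since $\mathcal I(s\le t)-\mathcal I(s<t)=\mathcal I(s=t)$, and each variable belongs to consecutive classes,

$$
\sum_\varepsilon(-1)^{|\varepsilon|}h_\varepsilon(A)=\mathcal I(A\text{ gives each }\mathcal F\text{-variable a single value}). \tag{12}
$$

Define $y$-values and $h'_{\varepsilon'}$ in the same way along $\tau$.

*Step 3: Subjects.* A subject can be made *idle* for a marker, meaning that it lies in no chain of that marker. If its class is first in the marker's order, give it a value above all item values. Otherwise give it a value below all item values. Choose these values distinct.

Fix $L\subseteq S$. In each class of $L$, join the two items of each row into one subject. Turn every other item into a subject that is idle for the other marker. Add to each class two subjects that are idle for both markers. For this data set,

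$$
D(\varepsilon,\varepsilon',L)=\sum_{A,B}h_\varepsilon(A)\,h'_{\varepsilon'}(B)\prod_{i\in L}\mathcal I(A_i,B_i\text{ come from different rows}).
$$

Multiply by $(-1)^{|\varepsilon|+|\varepsilon'|+|L|}$ and sum. The sum over $L$ forces $A_i$ and $B_i$ to come from the same row for every $i\in S$. By (12), the other two sums force consistent values of all variables. The surviving pairs $(A,B)$ correspond one-to-one to the solutions. Finally, (3) recovers each $D$ from $\hat\sigma_{xy}$. □

### B. THE BOUNDARY OF NEARLY LINEAR TIME

**Theorem 4:** Let $\tau$ be any order that is not aligned. If $\hat\sigma_{xy}$ can be computed for $\tau$ in time $\mathcal O(N^\gamma)$, then the triangles and four-cycles of a graph with $m$ edges can be counted in time $\mathcal O(m^\gamma+m\log m)$.

Consequently, unless triangles can be counted in time $\mathcal O(m^{1+\delta})$ for every $\delta>0$, we have $\gamma(\tau)=1$ if and only if $\tau$ is aligned.

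*Proof:* Here $k\ge4$. We first show that there are initial segments $I$ of $(1,\dots,k)$ and $J$ of $\tau$ for which all four sets

$$
I\cap J,\qquad I^c\cap J,\qquad I^c\cap J^c,\qquad I\cap J^c \tag{13}
$$

are nonempty.

Suppose not, and let $J$ be an initial segment of $\tau$ with $2\le|J|\le k-2$. Let $Q$ be whichever of $J,J^c$ contains Class $1$, and let $a$ be the smallest class outside $Q$. The segment $I=\{1,\dots,a\}$ meets both $Q$ and $Q^c$. Its complement meets $Q^c$, because $|Q^c|\ge2$. Its complement must therefore miss $Q$, so $Q=\{1,\dots,a-1\}$.

Thus every such $J$ is an initial or a terminal segment of $(1,\dots,k)$. These sets are nested, and each contains exactly one of $1$ and $k$. They are therefore all initial or all terminal. In the first case $\{\tau_1,\tau_2\}=\{1,2\}$ and $\tau_j=j$ for $3\le j\le k-2$. In the second case the reversal of $\tau$ has this form. Either way $\tau$ is aligned, a contradiction.

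Now take $\mathcal F=\{I,I^c\}$ and $\mathcal F'=\{J,J^c\}$. Let the four variables range over the non-isolated vertices of the graph, so that $M\le2m$. Let $S$ contain one class from each set in (13). The four tables link the variables in a cycle.

If three tables are the adjacency relation and the fourth is equality, there are six solutions per triangle. If all four are the adjacency relation, the solutions are the closed walks of length four. Their number is $8C_4+2\sum_v\deg(v)^2-2m$, where $C_4$ is the number of four-cycles. In both cases $\Lambda=\mathcal O(km)$, and Lemma 3 completes the proof. □

*Remark 3:* One interior exchange, as in $\tau=(1,3,2,4)$, already falls under Theorem 4. We know of no nearly linear algorithm for counting triangles. The classical exponent is $2\omega/(\omega+1)$, where $\omega$ is the matrix multiplication exponent [23], and it is at least $4/3$.

### C. THE EXPONENT OF AN ARBITRARY ORDER

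The *ladder* of $\tau$ is a graph on $2k$ vertices. It consists of a path through the classes in the order $(1,\dots,k)$, a disjoint path through the classes in the order $\tau$, and an edge joining the two copies of each class. We call the paths *rails* and the joining edges *rungs*. Let $w(\tau)\ge2$ be the treewidth of the ladder.

ETH asserts that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $\mathcal O(2^{\delta n})$ [24]. We use two published results.

- **(F1)** Every graph of treewidth $w$ has a minor of maximum degree at most three, with $w^{\mathcal O(1)}$ vertices and treewidth $\Omega(w/\log^{\mathcal O(1)}w)$. The constants are absolute (Chekuri and Chuzhoy [19]).
- **(F2)** A binary constraint problem on a graph $K$ has one variable in $\{1,\dots,M\}$ per vertex and one relation per edge. Under ETH, there is an absolute $\alpha>0$ with the following property. For no fixed $K$ of treewidth $t\ge2$ can satisfiability be decided in time $\mathcal O(M^{\alpha t/\log t})$ (Marx [20], in the fixed-graph form of [21]).

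**Theorem 5:** For every $k\ge2$ and every $\tau$, we have $\gamma(\tau)\le w(\tau)+1$. Under ETH, there are absolute constants $c_1,c_2>0$ such that every $\tau$ also satisfies

$$
\gamma(\tau)\ge\frac{c_1\,w(\tau)}{(\log_2w(\tau))^{c_2}}. \tag{14}
$$

*Proof:* Write $w=w(\tau)$. Formula (2) sums over one variable per ladder vertex, and its summand has one factor per ladder edge. Eliminating the variables along a tree decomposition of width $w$ takes time $\mathcal O(N^{w+1})$.

For (14) we may assume that $w$ is large, since $\gamma(\tau)\ge1$ and $c_1$ can be decreased. Let $K$ be the minor of the ladder given by (F1), with $\mu=w^{\mathcal O(1)}$ edges and treewidth $t$. The ladder then contains disjoint trees $\mathcal B_v$, one for each vertex $v$ of $K$. For each edge $uv$ of $K$, choose a ladder edge joining $\mathcal B_u$ to $\mathcal B_v$, and call it a *bridge*. We encode any binary constraint problem on $K$ as a nested system.

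*Step 1: Intervals.* Delete the rungs from each $\mathcal B_v$, and call the components *pieces*. The pieces are disjoint intervals of the rails.

Cut each rail at the bridges lying on it. This gives at most $\mu+1$ blocks per rail, and every piece lies within one block. Build a balanced binary tree on the blocks of each rail, keeping their order. Each internal node represents a union of consecutive blocks. Each bridge on the rail separates the two children of exactly one internal node.

Let $\mathcal F$ and $\mathcal F'$ consist of the pieces and the internal nodes on the respective rails. Members of one family are disjoint or nested. Each class lies in at most

$$
d=1+\lceil\log_2(\mu+1)\rceil=\mathcal O(\log w)
$$

members of each family.

*Step 2: Tables.* Let $S$ contain all classes, and impose the following conditions.

- At a rung of $\mathcal B_v$, the variables of its two pieces are equal.
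- At a rung that is the bridge for $uv$, the variables of its two pieces satisfy the relation of $uv$.
- At a rail edge that is the bridge for $uv$, let $z$ be the variable of the corresponding internal node. At the end in $\mathcal B_u$, require $z$ to equal the variable of the piece there. At the end in $\mathcal B_v$, require $z$ and the variable of the piece there to satisfy the relation of $uv$.

Each condition involves only variables whose intervals contain the class at which it is imposed. It can therefore be written into the table of that class. The first condition makes all pieces of $\mathcal B_v$ carry one value, and the others enforce the relations of $K$. The two problems thus have the same number of solutions.

*Step 3: Cost.* Every table has at most $M^{2d}$ rows. By Lemma 3, an $\mathcal O(N^\gamma)$ algorithm with $\gamma\ge1$ solves the problem on $K$ in time $\mathcal O(M^{4d\gamma})$. Then (F2) gives $4d\gamma\ge\alpha t/\log t$. The bounds on $d$ and $t$, together with $t\le w$, yield (14). □

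*Remark 4:* Every graph with $m$ edges and no isolated vertex is a minor of a ladder with $k=2m$. Take one class per vertex–edge incidence, and group the classes by vertex on one rail and by edge on the other. Cubic expanders then give orders with $w(\tau)=\Omega(k)$. Under ETH, no bound of the form $\lambda(k)N^{C}$ with fixed $C$ can hold for all orders, however fast $\lambda$ grows.

### D. CLASS ORDER AS PART OF THE INPUT

**Theorem 6:** Let $k$ and $\tau$ be part of the input, and let every class have two subjects. Under polynomial-time Turing reductions, computing $\hat\sigma_{xy}$ is #P-hard, and deciding whether $\hat\sigma_{xy}<0$ is NP-hard.

*Proof:* Name the two subjects of each class $0$ and $1$. A pair of disjoint tuples is described by one bit per class: $A$ takes the subject with that name, and $B$ takes the other.

Each marker will arrange the classes in blocks that occupy disjoint, increasing ranges of values. A block of two classes can forbid any one choice $(s,t)$ of subjects and allow the other three. To do so, order its values as $\bar s<t<s<\bar t$, where a bar denotes the other subject of the same class.

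Given a graph $(V,E)$, create $\deg(v)+2$ classes for each vertex $v$: a first class, one class for each incident edge, and a last class. These form one $x$-block. Within it, place all subjects named $0$ in class order, followed by all subjects named $1$ in class order. Then $A$ is an $x$-chain exactly when the bits are nondecreasing in every block.

The $y$-blocks have two classes each.

- Pair the first and last classes of each vertex, and forbid the bits $(0,1)$. This makes all bits of that vertex equal.
- Pair the two classes belonging to each edge, and forbid the bits $(1,1)$.

Now $D$ is the number of independent sets of the graph, which is #P-hard to compute [22].

For the sign, put $\rho=2^kD/(S_xS_y)$. By (3), $\hat\sigma_{xy}<0$ exactly when $\rho>1$. Append two new classes as a final block of both orders, with each marker forbidding one pair of bits. This multiplies $\rho$ by $4/3$ if the forbidden pairs coincide, and by $8/9$ if they differ. Initially $2^{-k}\le\rho\le4^k$. Hence $\mathcal O(k)$ sign queries locate $\rho$, and thus $D$, within a factor $4/3$.

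Apply this after replacing each vertex by $r=|V|+2$ nonadjacent copies, and each edge by a complete bipartite graph. If the original graph has independence number $\beta$, then

$$
2^{r\beta}\le D\le2^{r\beta+|V|}=\tfrac14\,2^{r(\beta+1)}.
$$

The approximation therefore determines $\beta$, which is NP-hard to compute. □

## VI. NUMERICAL EXAMPLE

The following example can be checked by hand. Take three classes with subjects $1a,1b$; $2a,2b$; $3a,3b$. Let the markers order them as

$$
x:\ 1a<2a<1b<3a<2b<3b,\qquad y:\ 1a<2b<1b<2a<3a<3b.
$$

Then $S_x=4$. The table lists $Z$ in the $x$-order. The terms of (7) are listed for the origin, the six subjects, and then any pair in $\mathcal H$.

| $\tau$ | $\mathcal H$ | $Z$ from (6) | $D$ from (7) | $S_y$ | $\hat\sigma_{xy}$ |
|---|---|---|---|---|---|
| $(1,2,3)$ | empty | $-1,-1,-1,0,-1,-2$ | $24-12-4-2+0-2-2=2$ | $6$ | $1/8$ |
| $(2,1,3)$ | $\{(1b,2b)\}$ | $0,-1,-1,-1,-2,-1$ | $8+0+0-2-1-4-1+2=2$ | $2$ | $-1/8$ |

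In each case exactly two of the four $x$-chains have a $y$-chain as their complement, in agreement with (2).

## VII. DISCUSSION

### A. EXTENSION TO TIED VALUES

With ties, a tuple whose values are nondecreasing along the class order receives weight $1/\prod_j\ell_j!$, where the $\ell_j$ are the lengths of its runs of equal values. Other tuples receive weight zero. For three classes this gives the usual weights $1/2$ and $1/6$. Theorem 1 holds unchanged when (1) and (2) are read as weighted counts.

**Theorem 7:** For aligned $\tau$ and arbitrary ties, the weighted estimator (3) can be computed exactly with $\mathcal O(k^5N\log N)$ comparisons and arithmetic operations.

*Proof:* Section IV uses a subject in two ways. Its values enter the Parikh matrices, and its pair of values is a point that may be marked in (8). The same proof therefore applies when each class has separate lists of $x$-values and $y$-values and any set of forbidden pairs, with one point per forbidden pair. Points sharing a coordinate belong to one class. Their relative order is immaterial, because the corresponding product $u_qv_p$ or $u'_qv'_p$ is zero.

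Replace each marker value $z$ by $M$ copies $(z,1),\dots,(z,M)$, ordered lexicographically. Break remaining ties between classes against that marker's class order, and ties within a class arbitrarily. Forbid all $M^2$ pairs of copies that come from the same subject.

A nondecreasing tuple has $\prod_j\binom M{\ell_j}$ increasing choices of copies, and any other tuple has none. The resulting count $D(M)$ is thus a polynomial of degree at most $2k$. Its coefficient of $M^{2k}$ is the weighted $D$.

Evaluate this polynomial at $M=0,\dots,2k$ and interpolate. Each evaluation involves $\mathcal O(k^2N)$ points and costs $\mathcal O(k^4N\log N)$. The weighted $S_x$ and $S_y$ are obtained in the same way. □

### B. SCOPE OF THE RESULTS

The unbiased variance of $\hat\theta_x-\hat\theta_y$ is $\hat\sigma_{xx}+\hat\sigma_{yy}-2\hat\sigma_{xy}$. The first two terms always fall under Theorem 3. The bounds for exact evaluation therefore apply equally to the variance of the difference.

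The lower bounds concern the estimator (3) on worst-case data, and their consequences for running time rest on the stated hypotheses. They do not apply to biased approximations, or to unbiased estimators that accept a larger variance by splitting the sample. We have not shown that the factor $k^2$ in Theorem 3 is optimal, and a polylogarithmic gap remains in Theorem 5.

## VIII. CONCLUSION

The cost of the minimum-variance unbiased covariance of two ROC volumes is governed by the relative order of the classes. Aligned orders admit an exact algorithm that is linearithmic in the sample size and polynomial in the number of classes, with or without ties. No other order admits a nearly linear algorithm unless triangle counting does. Under ETH, the treewidth of the ladder gives the exponent for every order, up to polylogarithmic factors.
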